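\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2.6cm,right=2.6cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact recovery in multi-spiked tensor PCA]{A short proof of exact recovery for Langevin dynamics in multi-spiked tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H30, 62F30, 68Q87}
\keywords{Multi-spiked tensor PCA, Langevin dynamics, Exact recovery, Cavity method}

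\begin{abstract}
Ben Arous, Gerbelot and Piccolo proved that, in multi-spiked tensor PCA of order $p\ge3$ with well separated signal-to-noise ratios, randomly initialized Langevin dynamics recovers the leading spike from $N^\alpha$ samples for any $\alpha>p-2$, and all spikes from order $N^{p-1}$ samples. We give a short self-contained proof. The disorder is controlled by one change of measure, and the competition between the spikes by one Lyapunov function, with no induction on the spikes. Both statements follow from the same argument, which needs only $M\gg N^{p-2}\log^2N$ samples.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gradient methods can find a planted signal in a landscape with exponentially many critical points. Tensor PCA~\cite{RM} is one of the simplest models in which this can be proved. For a single spike and a tensor of order $p$ in dimension $N$, Ben Arous, Gheissari and Jagannath~\cite{BGJ} showed that Langevin dynamics succeeds from a random start with $N^\alpha$ samples, for any $\alpha>p-2$. Ben Arous, Gerbelot and Piccolo~\cite{BGP} treated $r$ orthogonal spikes. According to their main theorem~\cite[Theorem~1.3]{BGP}, if the signal-to-noise ratios (SNRs) are well separated, then the same number of samples suffices for the leading spike, and order $N^{p-1}$ samples suffice for all spikes.

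That proof has two long parts. The first bounds the drift caused by the disorder through the bounding flows method. It uses Sobolev-type norms of high order, an expansion in powers of the generator, and a regularity condition on the initial law. The second follows the $r^2$ correlations between estimators and spikes across several scales, and is repeated for each spike.

We replace the first part by a half-page application of Girsanov's theorem, and the second by a Lyapunov function that handles all spikes and all scales at once. The resulting proof recovers every spike as soon as $M\gg N^{p-2}\log^2N$. It therefore also answers two questions left open in~\cite[Subsection~1.3]{BGP}: the polynomial slack for the leading spike can be made logarithmic, and the other spikes do not require $N^{p-1}$ samples.

\subsection{Setting}

Fix integers $p\ge3$ and $r\ge1$ and SNRs $\lambda_1\ge\dots\ge\lambda_r\ge0$, and put $\lambda_{r+1}=0$. Let
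\[
\mathcal S_{N,r}=\{X=[x_1,\dots,x_r]\in\R^{N\times r}\colon X^\top X=NI_r\}.
\]
The spikes are the columns of a matrix $[v_1,\dots,v_r]\in\mathcal S_{N,r}$. One observes $M$ independent copies of the tensor $\sum_i\lambda_i\sqrt N(v_i/\sqrt N)^{\otimes p}$ corrupted by standard Gaussian noise. With the normalization of~\cite{BGP}, maximum likelihood estimation amounts to minimizing over $\mathcal S_{N,r}$ the Hamiltonian
\[
H(X)=\sum_{j=1}^r\lambda_jh(x_j)-N\sqrt M\sum_{i,j=1}^r\lambda_i\lambda_j\,m_{ij}(X)^p,
\qquad h(x)=N^{-\frac{p-1}2}\langle W,x^{\otimes p}\rangle .
\]
Here $m_{ij}(X)=\langle v_i,x_j\rangle/N$ are the \emph{correlations}, and the tensor $W$ has independent $\mathcal N(0,1)$ entries. We write $\mathbb P$ for the law of the tensors $W$. Their joint law for different values of $N$ is arbitrary.

\emph{Notation.} We write $[r]=\{1,\dots,r\}$ and $\sym Z=(Z+Z^\top)/2$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\nabla$ is the Euclidean gradient. A maximum over the empty set is $0$. The constants $c,C>0$ are deterministic, do not depend on $N$, and may change from line to line.

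\subsection{Langevin dynamics}

Fix $\beta\in(0,\infty)$. The orthogonal projection onto the tangent space of $\mathcal S_{N,r}$ at $X$ is $\Pi_XZ=Z-N^{-1}X\sym(X^\top Z)$. Langevin dynamics is the diffusion with generator $\Delta-\beta\langle\Pi\nabla H,\nabla\,\cdot\,\rangle$, where $\Delta$ is the Laplace--Beltrami operator of the induced metric. In It\^o form,
\begin{equation}\label{eq:sde}
dX_t=\Pi_{X_t}\bigl(\sqrt2\,dB_t-\beta\nabla H(X_t)\,dt\bigr)-c_NX_t\,dt,\qquad c_N=1-\frac{r+1}{2N},
\end{equation}
where $B$ is a standard Brownian motion in $\R^{N\times r}$, independent of $W$. Given $W$, the law of the process started at $X$ is denoted by $\mathbb Q_X$.

\subsection{Main results}

Throughout the paper we assume that
\begin{equation}\label{eq:M}
\frac{M}{N^{p-2}\log^2N}\to\infty,\qquad\text{that is,}\qquad \kappa\coloneqq\beta p\sqrt M\,N^{-\frac{p-2}2}\gg\log N .
\end{equation}

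\begin{thm}[Exact recovery]\label{thm:main}
Let $k\in[r]$, $\eta>1$ and $C_r=r^3(2r^2)^{r/2}$. Suppose that
\begin{equation}\label{eq:sep}
\lambda_i>\bigl(C_r\,\eta\sqrt{\log\eta}\bigr)^{p-2}\lambda_{i+1}\qquad\text{for all }i\le k .
\end{equation}
Let $\mu_N$ be the uniform measure on $\mathcal S_{N,r}$ conditioned on $m_{ij}>0$ for all $(i,j)\in I$. The set $I\subset[r]^2$ is arbitrary, possibly empty, if $p$ is even, and is any set containing $(1,1),\dots,(k,k)$ if $p$ is odd. Then, $\mathbb P$-almost surely, for all $\varepsilon>0$ and $0<T_0\le T$,
\[
\liminf_{N\to\infty}\int\mathbb Q_X\Bigl(\min_{i\le k}\ \min_{t\in[T_0,T]}|m_{ii}(X_t)|\ge1-\varepsilon\Bigr)\,d\mu_N(X)\ \ge\ 1-\frac1\eta .
\]
\end{thm}

Part (a) of~\cite[Theorem~1.3]{BGP} is the case $k=1$ with $M=N^\alpha$, $\alpha>p-2$. Part (b) is the case $k=r$ with $M\gtrsim N^{p-1}$; condition~\eqref{eq:sep} for $i=r$ only says that $\lambda_r>0$.

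\begin{rmk}\label{rmk:reading}
Our wording differs from that of~\cite[Theorem~1.3]{BGP} in three places. First, $1-1/\eta$ is a lower bound on the success rate. Second, the constant $C_r^{p-2}$ depends on the fixed integers $p$ and $r$. Third, for odd $p$, part (b) as printed asserts that $x_i$ recovers $v_i$ whenever $m_{ii}(X_0)>0$, even if $m_{jj}(X_0)<0$ for some $j<i$. The proof in~\cite[Proposition~3.6]{BGP} assumes that all initial correlations are positive, which is our case $I=[r]^2$, and without a restriction on the signs the assertion is false. Remark~\ref{rmk:sharp} shows that all three changes are necessary.
\end{rmk}

We deduce Theorem~\ref{thm:main} from a description of the trajectory that holds for all signs and all SNRs. It uses the selection rule of~\cite{BGPflow,BGPsgd}.

\begin{defn}[Greedy selection]\label{def:greedy}
For $\gamma\in\R^{r\times r}$, let $y_{ij}$ solve $\dot y_{ij}=\lambda_i\lambda_jy_{ij}^{p-1}$ with $y_{ij}(0)=\gamma_{ij}$. Its blow-up time is
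\[
\sigma_{ij}=\frac1{(p-2)\lambda_i\lambda_j\gamma_{ij}^{p-2}}\quad\text{if }\lambda_i\lambda_j\gamma_{ij}^{p-2}>0,\qquad\sigma_{ij}=\infty\quad\text{otherwise.}
\]
Call $\gamma$ \emph{generic} if its entries are nonzero and the finite $\sigma_{ij}$ are distinct. In that case, \emph{select} the pair $(i,j)$ with the smallest finite $\sigma_{ij}$, delete row $i$ and column $j$, and repeat as long as a finite entry remains.
\end{defn}

\begin{thm}[Sequential elimination]\label{thm:seq}
Start~\eqref{eq:sde} from deterministic points such that $\sqrt N\,m_{ij}(X_0)\to\gamma_{ij}$, where $\gamma$ is generic. Then, almost surely in $(W,B)$, for all $i,j\in[r]$ and all $s\ge0$ with $s\ne\sigma_{ij}$,
\[
\lim_{N\to\infty}m_{ij}(X_{s/\kappa})=
\begin{cases}
\sgn\gamma_{ij}&\text{if $(i,j)$ is selected and $s>\sigma_{ij}$,}\\
0&\text{otherwise.}
\end{cases}
\]
\end{thm}

\subsection{Related works}

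The bounding flows method was introduced in~\cite{BGJflows} and applied to tensor PCA in~\cite{BGJ,BGP}. Sequential elimination, the comparison with the functions $y_{ij}$, and the greedy rule are due to Ben Arous, Gerbelot and Piccolo. They established the greedy rule for gradient flow with $M\gg N^{p-1}$ in~\cite{BGPflow}, and for online SGD, where the noise is a martingale, at the scale $N^{p-2}$ in~\cite{BGPsgd}. The paper~\cite{BGP} also contains separate theorems for matrices ($p=2$), which we do not consider.

The closest arguments to our noise estimate, Lemma~\ref{lem:cavity}, concern a single spike. Das and Schramm~\cite{DS} compare Langevin dynamics, by a change of measure, with the dynamics from which the signal has been removed. Khoury~\cite{Khoury} makes the same comparison by a coupling. We keep the signal and remove one slice of the disorder instead, and the resulting bound remains useful after other spikes have been recovered. Removing the couplings of one coordinate is the idea of the cavity method~\cite{MPV}, and related leave-one-out arguments were used for randomly initialized gradient descent in~\cite{CCFM}. Girsanov's theorem is a classical tool for spin glass dynamics; see for instance~\cite{BDG}.

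\subsection{Overview}

Section~\ref{sec:outline} explains the strategy. Section~\ref{sec:prelim} contains the evolution equation and the noise estimate, and Section~\ref{sec:proofs} proves the two theorems. We use no result of the papers above, only textbook stochastic calculus~\cite{RY}.

\section{Outline of proofs}\label{sec:outline}

We work with the matrix $z=(\sqrt N\,m_{ij})$. Its entries start at order one, and a spike is recovered when an entry approaches $\sqrt N$. The signal acts on the time scale $1/\kappa$.

The noise drift of $z$ can be of order $\sqrt N$ at exceptional points of $\mathcal S_{N,r}$. Along the trajectory, however, its $i$th row is bounded by the largest size that the $i$th row of $z$ has had so far, up to a constant factor and a term of order $\sqrt{\log N}$. The reason is that the slice of $W$ which pushes in the direction $v_i$ has little influence on the trajectory, and so stays nearly independent of it. On the time scale $1/\kappa$ the noise is therefore negligible, provided that each row is measured against its own size.

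Suppose that the selected pairs lie on the diagonal. We measure row $i$ in the unit $\ell_i\approx1+z_{ii}/\log N$ and consider
\[
\Theta=\sum_{i\ne j}(z_{ij}/\ell_i)^2 .
\]
The orthogonality constraint dissipates $\Theta$, and the other interactions between the entries are bounded, up to negligible terms, by a vanishing multiple of this dissipation. The signal increases the $(i,j)$ term only until $z_{ii}$ or $z_{jj}$ blows up, and by the greedy rule this happens before $y_{ij}$ blows up. Hence $\Theta$ and its total dissipation stay bounded. The bound on $\Theta$ makes the off-diagonal correlations vanish, and the bound on the dissipation decouples the diagonal ones. A local stability estimate then extends recovery to times of order one.

\section{Preliminary results}\label{sec:prelim}

In this section the initial points $X_0$ are deterministic and arbitrary.

\subsection{Evolution equations}

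The law of $W$ is rotation invariant, so we may take $v_i=\sqrt N e_i$. Then $z=(\sqrt N\,m_{ij})$ is the top $r\times r$ block of $X$. Put
\[
a_{ij}=\lambda_i\lambda_j,\qquad F(z)=\bigl(a_{ij}z_{ij}^{p-1}\bigr)_{ij},\qquad S=N^{-1}\sym\bigl(z^\top F(z)\bigr),\qquad G(X)=\beta\bigl[\lambda_j\nabla h(x_j)\bigr]_{j\le r}.
\]
The top block of~\eqref{eq:sde} reads
\begin{equation}\label{eq:z}
dz=\kappa\bigl(F(z)-zS\bigr)\,dt+\xi\,dt+dw .
\end{equation}
Here $w$ is a continuous martingale with $w(0)=0$ and $d\langle w_{ij}\rangle\le2\,dt$. If $z_i$, $g_i$, $\xi_i$ denote the $i$th rows of $z$, $G(X)$, $\xi$, then
\begin{equation}\label{eq:xi}
\xi_i=-g_i+z_i\bigl(N^{-1}\sym(X^\top G)-c_NI_r\bigr).
\end{equation}
Martingale terms will be bounded by the exponential inequality: a continuous local martingale that starts at $0$ and has quadratic variation at most $v$ leaves $[-x,x]$ with probability at most $2e^{-x^2/(2v)}$.

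\subsection{Control of the noise}

Let $z_i^*(t)=\max_{t'\le t}|z_i(t')|$.

\begin{lem}[Cavity estimate]\label{lem:cavity}
Almost surely, for all large $N$, we have $|\xi(t)|\le C\sqrt N$ for all $t$, and there is a function $\chi\ge0$ with $\int_0^1\chi^2\,dt\le C\log N$ such that
\[
|\xi_i(t)|\le Cz_i^*(t)+\chi(t)\qquad\text{for all }i\in[r]\text{ and }t\le1 .
\]
\end{lem}

\begin{proof}
The supremum of $|\langle W,u_1\otimes\dots\otimes u_p\rangle|$ over unit vectors is at most twice its maximum over a $\frac1{2p}$-net of the sphere, and there is such a net with at most $(1+4p)^N$ points. By a union bound and Borel--Cantelli, the supremum is almost surely at most $C\sqrt N$ for large $N$. Then
\begin{equation}\label{eq:reg}
|\nabla h(x)|\le C\sqrt N\quad\text{and}\quad\|\nabla^2h(x)\|\le C\qquad\text{for }|x|\le\sqrt N .
\end{equation}
By~\eqref{eq:xi}, this gives $|\xi|\le C\sqrt N$ and $|\xi_i|\le|g_i|+C|z_i|$. It remains to bound $g_i$.

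Fix $i$, and let $x^\circ$ be the vector $x$ with its $i$th coordinate set to zero. Define $G^\circ$ like $G$, with $h^\circ(x)=h(x^\circ)$ in place of $h$. Call \emph{slice} the family of entries of $W$ having at least one index equal to $i$. The field $G^\circ$ does not depend on the slice. On the other hand, for fixed $x$ with $|x|=\sqrt N$, the derivative $\partial_ih(x)$ is a linear form in the slice, with variance at most $p^2$.

Let $Y_t=2^{-1/2}\int_0^t\langle(G-G^\circ)(X),dB\rangle$. Given $W$ the integrand is bounded, so $e^{\pm Y_t-\langle Y\rangle_t/2}$ both have conditional mean one. By Girsanov's theorem, tilting by $e^{Y_t-\langle Y\rangle_t/2}$ preserves the law of $W$ and replaces $G$ by $G^\circ$ in~\eqref{eq:sde} up to time $t$. Under the tilted law, $X_t$ is thus independent of the slice, and given $X_t$ the vector $g_i(t)\in\R^r$ is centered Gaussian with bounded variances. Hence $\E\,e^{2c|g_i(t)|^2+Y_t-\langle Y\rangle_t/2}\le2$ for some $c>0$. By Cauchy--Schwarz,
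\[
\E\,e^{c|g_i(t)|^2-\langle Y\rangle_t/2}\le\Bigl(\E\,e^{2c|g_i(t)|^2+Y_t-\langle Y\rangle_t/2}\Bigr)^{1/2}\Bigl(\E\,e^{-Y_t-\langle Y\rangle_t/2}\Bigr)^{1/2}\le\sqrt2 .
\]
So $R_i(t)=\bigl(c|g_i(t)|^2-\langle Y\rangle_t/2\bigr)_+$ satisfies $\E\int_0^1e^{R_i}\,dt\le3$. By Markov's inequality and Borel--Cantelli, almost surely $\int_0^1e^{R_i}\,dt\le N^2$ for large $N$. Jensen's inequality then gives $\int_0^1R_i\,dt\le2\log N$.

We have $\partial_ih^\circ=0$ and $\partial_lh^\circ(x)=(\partial_lh)(x^\circ)$ for $l\ne i$. Thus~\eqref{eq:reg} yields $|G-G^\circ|^2\le|g_i|^2+C|z_i|^2$. Inserting this in $\langle Y\rangle_t$, we obtain for $t\le1$
\[
|g_i(t)|^2\le C\Bigl(R_i(t)+z_i^*(t)^2+\int_0^t|g_i|^2\Bigr).
\]
By Gr\"onwall's inequality the last integral is at most $C(\log N+z_i^*(t)^2)$. The lemma follows with $\chi^2=C(\log N+\sum_iR_i)$.
\end{proof}

We shall use two \emph{relabelings}. The first permutes the columns of $X$, which turns $a_{ij}$ into $\lambda_i\lambda_{\pi(j)}$ for a permutation $\pi$. The second, for even $p$ only, replaces $v_i$ by $-v_i$, which changes the sign of a row of $z$. Both preserve~\eqref{eq:z} and the bounds on $\xi$ and $w$.

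\section{Proofs of the main results}\label{sec:proofs}

\subsection{Exact recovery}

Theorem~\ref{thm:seq} describes times of order $1/\kappa$. The next lemma carries its conclusion to times of order one.

\begin{lem}[Stability]\label{lem:stable}
Let $X_0$ be deterministic. Suppose that, after some relabeling, $\min_{i\le k}a_{ii}>\max_{j,l>k}a_{jl}$. Almost surely, if $t_N\to0$ and $m_{ii}(X_{t_N})\to1$ for all $i\le k$, then $\min_{t\in[t_N,T]}m_{ii}(X_t)\to1$ for all $i\le k$ and $T>0$.
\end{lem}

We first deduce the main theorem, and then prove Theorem~\ref{thm:seq} and Lemma~\ref{lem:stable}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take an infinite array of independent $\mathcal N(0,1)$ variables with $r$ columns, independent of $(W,B)$. Let $Z_N$ consist of its first $N$ rows, and put $\gamma=Z_r$. Then $X_0=Z_N(Z_N^\top Z_N/N)^{-1/2}$ is uniform on $\mathcal S_{N,r}$. Almost surely $\gamma$ is generic and $z(0)\to\gamma$, by the law of large numbers. For $n\in[r]$, let
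\[
\mathcal G_n=\bigl\{\lambda_i^2\gamma_{ii}^{p-2}>\max\{\lambda_j\lambda_l|\gamma_{jl}|^{p-2}\colon j,l\ge i,\ (j,l)\ne(i,i)\}\ \text{ for all }i\le n\bigr\}.
\]
On $\mathcal G_n$ the first $n$ selected pairs are $(1,1),\dots,(n,n)$. If also $\lambda_n>\lambda_{n+1}$, we apply Theorem~\ref{thm:seq} and Lemma~\ref{lem:stable} conditionally on the array. They show that, almost surely on $\mathcal G_n$,
\[
\min_{i\le n}\ \min_{t\in[T_0,T]}|m_{ii}(X_t)|\to1\qquad\text{for all }0<T_0\le T .
\]
The signs of the $m_{ij}(X_0)$ eventually agree with those of the $\gamma_{ij}$. Let $P$ be the law of $\gamma$ conditioned on $\gamma_{ij}>0$ for $(i,j)\in I$. By Fubini's theorem and Fatou's lemma, it suffices to find $n\ge k$ with $\lambda_n>\lambda_{n+1}$ and $P(\mathcal G_n)\ge1-1/\eta$. Note that the conditioning does not change the law of the absolute values $|\gamma_{ij}|$.

Suppose first that $\log\eta\ge(2r^2)^{-r}$. Then~\eqref{eq:sep} gives $\lambda_i>(r^3\eta)^{p-2}\lambda_{i+1}$ for $i\le k$, and we take $n=k$. In the definition of $\mathcal G_k$ we have $\gamma_{ii}^{p-2}>0$ and $\lambda_j\lambda_l\le\lambda_i\lambda_{i+1}$. So $\mathcal G_k$ fails only if $|\gamma_{ii}/\gamma_{jl}|\le1/(r^3\eta)$ for one of at most $r^3$ triples $(i,j,l)$. Each such event has probability at most $1/(r^3\eta)$, because a ratio of independent standard Gaussians is Cauchy. Hence $P(\mathcal G_k)\ge1-1/\eta$.

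Suppose now that $\log\eta<(2r^2)^{-r}$. Let $n$ be the number of nonzero SNRs, so that $n\ge k$ by~\eqref{eq:sep}. The event $\mathcal G_n$ contains $\{\gamma_{11}>\dots>\gamma_{rr}>\max_{i\ne j}|\gamma_{ij}|\}$. By symmetry, the latter has probability at least $2^{-r}r^{-2r}>\log\eta\ge1-1/\eta$.
\end{proof}

\subsection{Sequential elimination}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:seq}}]
Relabel so that the selected pairs lie on the diagonal and, if $p$ is even, so that all $\gamma_{ii}>0$. Write $\sigma_i=\sigma_{ii}$. Then $(i,i)$ is selected exactly when $\sigma_i<\infty$. An off-diagonal pair with $\sigma_{ij}<\infty$ was deleted when $(i,i)$ or $(j,j)$ was selected. Hence, for any fixed integer $L\ge1$,
\[
s_{ij}\coloneqq\min(\sigma_i,\sigma_j,L)<\sigma_{ij}\qquad\text{for }i\ne j .
\]
We may therefore define the finite positive constants
\[
A=1+\sum_{i\ne j}\Bigl(\gamma_{ij}^2+2a_{ij}\int_0^{s_{ij}}|y_{ij}|^p\,ds\Bigr),\qquad c_0=\tfrac12\min_i|\gamma_{ii}| .
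\]
From now on we use the time $s=\kappa t\in[0,L]$. Equation~\eqref{eq:z} becomes
\[
dz=\bigl(F(z)-zS\bigr)\,ds+d\zeta,\qquad \zeta(s)=\int_0^{s/\kappa}\xi\,dt+w(s/\kappa).
\]
Put $\delta=1/\log N$ and
\[
u_i(s)=z_{ii}(0)+\int_0^sa_{ii}|z_{ii}|^{p-1}\Bigl(1-\frac{z_{ii}^2}N\Bigr),\qquad
\ell_i=1+\delta u_i,\qquad
\theta_{ij}=\frac{z_{ij}}{\ell_i}\quad(i\ne j),\qquad
\Theta=\sum_{i\ne j}\theta_{ij}^2 .
\]
The processes $u_i$ and $\ell_i$ are $C^1$ and nondecreasing, and $\ell_i\ge1/2$ for large $N$. Define the stopping time
\[
\tau=L\wedge\inf\bigl\{s\colon\Theta\ge A\ \text{ or }\ |z_{ii}-u_i|\ge c_0\ell_i\text{ for some }i\bigr\},
\]
which is positive for large $N$. We shall show that $\tau=L$. All estimates below hold almost surely for large $N$, uniformly on $[0,\tau]$.

Since $|u_i|\le\ell_i/\delta$, the definition of $\tau$ gives
\begin{equation}\label{eq:size}
|z_{ii}|\le(1+O(\delta))\,\ell_i/\delta,\qquad z_i^*\le2\ell_i/\delta .
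\end{equation}
Moreover $z_{ii}^{p-1}\ge0$. This is clear for odd $p$, and for even $p$ we have $z_{ii}\ge(1-c_0\delta)z_{ii}(0)-c_0>0$. At a given time, call row $i$ \emph{large} if $u_i\ge1/\delta$, and \emph{small} otherwise. Then
\begin{equation}\label{eq:large}
\begin{aligned}
&\text{row $i$ small:}&&\ell_i\le2,\quad|z_i|\le4/\delta;\\
&\text{row $i$ large:}&&\ell_i\le2\delta u_i,\quad z_{ii}=(1+O(\delta))u_i,\quad a_{ii}>0 .
\end{aligned}
\end{equation}

\textbf{Step 1: The noise is negligible.} We claim that
\begin{equation}\label{eq:noise}
\int_0^s\theta_{ij}\,\frac{d\zeta_{ij}}{\ell_i}=o(1)\quad(i\ne j),\qquad \zeta_{ij}(s)=o(\ell_i(s))\quad(i,j\in[r]).
\end{equation}
Consider $J(s)=\int_0^s\phi\,d\zeta_{ij}/\ell_i$ with $\phi=\theta_{ij}$ or $\phi=1$. By Lemma~\ref{lem:cavity}, \eqref{eq:size} and Cauchy--Schwarz, its drift part is at most
\[
\frac C{\kappa\delta}+C\int_0^{L/\kappa}\chi\,dt\le\frac{C\log N}\kappa+C\sqrt{\frac{\log N}\kappa}=o(1).
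\]
Its martingale part has quadratic variation at most $C/\kappa$ up to time $\tau$. As $\kappa\gg\log N$, it is $o(1)$ by the exponential inequality and Borel--Cantelli. This proves the first claim. For the second, take $\phi=1$, write $\zeta_{ij}=\ell_iJ-\int J\,d\ell_i$, and use that $\ell_i$ is nondecreasing.

\medskip
\textbf{Step 2: The constraint is dissipative.} For a large row $k$, put
\[
U_k=a_{kk}z_{kk}^p/N,\qquad q_k=U_k\ell_k/z_{kk},
\]
and for a small row put $U_k=q_k=0$. By~\eqref{eq:large}, $0\le q_k\le(2+O(\delta))\delta U_k$. Define the dissipation $D$ and the error size $\rho$ by
\[
D=\sum_{i\ne j}(U_i+U_j)\theta_{ij}^2,\qquad\rho=\delta(1+D).
\]
Consider the terms of $N^{-1}(z^\top F(z))_{kj}=N^{-1}\sum_la_{lj}z_{lk}z_{lj}^{p-1}$. A small row $l$ contributes $O(\delta^{-p}/N)=O(\delta^2)$. For a large row $l\ne j$ we have $|z_{lk}|\le z_{ll}$ and $|z_{lj}|\le3\delta z_{ll}|\theta_{lj}|$. Since $p\ge3$, such a row contributes $O(\delta^2U_l\theta_{lj}^2)$. Only a large row $l=j$ is left, so
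\[
S_{jj}=U_j+O(\delta\rho),\qquad S_{kj}=\tfrac12(q_k\theta_{kj}+q_j\theta_{jk})+O(\delta\rho)\quad(k\ne j).
\]
Together with~\eqref{eq:size}, this gives for all $i,j\in[r]$
\begin{equation}\label{eq:zS}
\frac{(zS)_{ij}}{\ell_i}=U_j\frac{z_{ij}}{\ell_i}+\frac12\sum_{k\ne j}\frac{z_{ik}}{\ell_i}\,(q_k\theta_{kj}+q_j\theta_{jk})+O(\rho).
\end{equation}
The product of $q_k$ with two of the $\theta$'s that both carry the index $k$ is $O(\delta D)=O(\rho)$. We use this in~\eqref{eq:zS} three times. First, for $i=j$ the whole sum is $O(\rho)$. As $U_iz_{ii}=a_{ii}z_{ii}^{p+1}/N+O(\delta)$ for small and large rows alike,
\begin{equation}\label{eq:diag}
(F(z)-zS)_{ii}=\dot u_i+O(\rho\,\ell_i).
\end{equation}
Second,
\begin{equation}\label{eq:small}
(zS)_{ij}=O(\rho)\qquad\text{if $i\ne j$ and rows $i$ and $j$ are small.}
\end{equation}
Third, let $i\ne j$ and multiply~\eqref{eq:zS} by $\theta_{ij}$. The summands with $k\ne i$ become $O(\rho)$. In the summand $k=i$ we have $z_{ii}q_i/\ell_i=U_i$ and, by~\eqref{eq:size}, $|z_{ii}|q_j/\ell_i\le(2+O(\delta))U_j$. Hence
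\[
\theta_{ij}\frac{(zS)_{ij}}{\ell_i}\ge\bigl(U_j+\tfrac12U_i\bigr)\theta_{ij}^2-U_j|\theta_{ij}\theta_{ji}|-O(\rho).
\]
Sum over $i\ne j$, exchanging $i$ and $j$ in the term with $U_i$. Since $x^2+\frac12y^2-|xy|\ge\frac16(x^2+y^2)$, we get
\begin{equation}\label{eq:diss}
\sum_{i\ne j}\theta_{ij}\frac{(zS)_{ij}}{\ell_i}\ge\sum_{i\ne j}U_j\bigl(\theta_{ij}^2+\tfrac12\theta_{ji}^2-|\theta_{ij}\theta_{ji}|\bigr)-O(\rho)\ge\frac D6-O(\rho)\ge\frac D8-O(\delta).
\end{equation}

\textbf{Step 3: The Lyapunov inequality.} Apply It\^o's formula to $\Theta$. The second-order term is $O(1/\kappa)$, so~\eqref{eq:noise} and~\eqref{eq:diss} give
\begin{equation}\label{eq:lyap}
\Theta(s)+\frac18\int_0^sD\le\Theta(0)+2\sum_{i\ne j}\int_0^sP_{ij}+o(1),
\qquad
P_{ij}=\theta_{ij}^2\Bigl(a_{ij}|z_{ij}|^{p-2}-\frac{\dot\ell_i}{\ell_i}-\frac{U_i+U_j}{16}\Bigr)_+ .
\end{equation}
We claim that
\begin{equation}\label{eq:P}
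P_{ij}\le C,\qquad\text{and}\qquad P_{ij}=0\quad\text{if }\max(z_{ii},z_{jj})\ge\sqrt N/2 .
\end{equation}
If row $i$ is large, which is the case when $z_{ii}\ge\sqrt N/2$, then by~\eqref{eq:large}
\[
\frac{\dot\ell_i}{\ell_i}+\frac{U_i}{16}\ge\frac{\dot u_i}{3z_{ii}}+\frac{U_i}{16}\ge\frac{a_{ii}}{16}z_{ii}^{p-2},
\]
while $|z_{ij}|\le C\delta z_{ii}$. So $P_{ij}=0$. If row $i$ is small, then $|z_{ij}|\le2\sqrt A$ and $P_{ij}\le C$. If in addition $z_{jj}\ge\sqrt N/2$, then $U_j\ge cN^{(p-2)/2}$ and again $P_{ij}=0$. This proves~\eqref{eq:P}.

By~\eqref{eq:lyap} and~\eqref{eq:P} we have $\int_0^\tau D\le C$, and therefore $\int_0^\tau\rho=o(1)$. Integrating~\eqref{eq:diag} and using~\eqref{eq:noise}, we obtain
\begin{equation}\label{eq:close}
z_{ii}=u_i+o(\ell_i).
\end{equation}

\textbf{Step 4: The diagonal entries.} By~\eqref{eq:close}, $\dot u_i=a_{ii}|u_i|^{p-1}+o(1)$ as long as $u_i$ is bounded. The function $y_{ii}$ solves this equation without the error term. Gr\"onwall's inequality gives
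\begin{equation}\label{eq:before}
u_i=y_{ii}+o(1)\quad\text{on }[0,s\wedge\tau],\qquad\text{for each fixed }s<\sigma_i .
\end{equation}
Now fix $s>\sigma_i$, $\varepsilon\in(0,1)$ and $K\ge1$, and suppose that $\tau\ge s$. By~\eqref{eq:before}, $u_i$ has passed $K$ by time $\sigma_i$. While $K\le u_i\le(1-\varepsilon)\sqrt N$, estimate~\eqref{eq:close} gives $\dot u_i\ge c_\varepsilon u_i^{p-1}$. This range is thus crossed in time at most $K^{2-p}/c_\varepsilon$, which is less than $s-\sigma_i$ for large $K$. Since $u_i$ is nondecreasing and $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:after}
z_{ii}=(1-o(1))\sqrt N\quad\text{on }[s,\tau],\qquad\text{for each fixed }s>\sigma_i .
\end{equation}

\textbf{Step 5: Conclusion.} Let $i\ne j$ and $s<s_{ij}$. By~\eqref{eq:before}, on $[0,s\wedge\tau]$ rows $i$ and $j$ are small and $\ell_i=1+o(1)$. On this interval, \eqref{eq:noise} and~\eqref{eq:small} give $z_{ij}=\gamma_{ij}+\int a_{ij}z_{ij}^{p-1}+o(1)$, so $z_{ij}=y_{ij}+o(1)$ by Gr\"onwall's inequality. For $s_{ij}<s\le\tau$, we have $P_{ij}(s)=0$ for large $N$ by~\eqref{eq:P} and~\eqref{eq:after}. In summary, for $s\ne s_{ij}$,
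\[
\limsup_{N\to\infty}P_{ij}(s)\mathbf 1_{s\le\tau}\le a_{ij}|y_{ij}(s)|^p\,\mathbf 1_{s<s_{ij}} .
\]
Since $P_{ij}\le C$, the reverse Fatou lemma and~\eqref{eq:lyap} give $\limsup_N\Theta(\tau)\le A-1$. Together with~\eqref{eq:close}, this shows that neither stopping condition is met at time $\tau$. Hence $\tau=L$ for large $N$.

The limits of the diagonal correlations now follow from~\eqref{eq:close}, \eqref{eq:before} and~\eqref{eq:after}. For $i\ne j$, \eqref{eq:large} gives $|z_{ij}|\le\sqrt A\,\ell_i\le C(1+\delta\sqrt N)$, so $m_{ij}\to0$. As $L$ was arbitrary, the theorem is proved.
\end{proof}

\subsection{Stability of the recovered spikes}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stable}}]
In terms of $m=z/\sqrt N$ and the original time, \eqref{eq:z} reads
\[
dm=\beta p\sqrt M\,b\,dt+N^{-1/2}(\xi\,dt+dw),\qquad b=F-\tfrac12mm^\top F-\tfrac12mF^\top m,
\]
where now $F=F(m)$. Let $\Psi=\sum_{i\le k}(1-m_{ii})=\frac1{2N}\sum_{i\le k}|x_i-v_i|^2$. We show that $\sum_{i\le k}b_{ii}\ge c\Psi$ when $\Psi$ is small.

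Fix $i\le k$. Since $\|m\|\le1$, the off-diagonal parts of row $i$ and of column $i$ of $m$ have squared norm at most $1-m_{ii}^2\le2\Psi$. So the off-diagonal entries in the first $k$ rows and columns are $O(\Psi^{1/2})$ for $m$ and $O(\Psi)$ for $F$. It follows that
\begin{align*}
(mm^\top F)_{ii}&\le F_{ii}+O(\Psi^{3/2}),\\
(mF^\top m)_{ii}&=m_{ii}^2F_{ii}+\sum_{j\le k,\ j\ne i}F_{jj}m_{ij}m_{ji}+\sum_{j,l>k}m_{ji}F_{jl}m_{il}+O(\Psi^{3/2}).
\end{align*}
In the first sum, $F_{jj}\ge0$ and $m_{ij}+m_{ji}=-\langle x_i-v_i,x_j-v_j\rangle/N$, so $m_{ij}m_{ji}\le\frac14(m_{ij}+m_{ji})^2\le\Psi^2$. For the second sum, the matrix $(m_{jl}^{p-1})_{j,l>k}$ is a submatrix of $m^{\otimes(p-1)}$ and so has operator norm at most one. As $a_{jl}$ is a product of a row weight and a column weight, $\|(F_{jl})_{j,l>k}\|\le\bar a\coloneqq\max_{j,l>k}a_{jl}$. The second sum is thus at most $\bar a(1-m_{ii}^2)$. Altogether,
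\[
b_{ii}\ge\tfrac12\bigl(a_{ii}m_{ii}^{p-1}-\bar a\bigr)(1-m_{ii}^2)-O(\Psi^{3/2}).
\]
Since $a_{ii}>\bar a$, summing over $i\le k$ gives $\sum_{i\le k}b_{ii}\ge c\Psi$ for small $\Psi$.

Fix a small $\varepsilon>0$ and recall that $|\xi|\le C\sqrt N$. On $\{\varepsilon\le\Psi\le2\varepsilon\}$, the drift of $\Psi$ is at most $C-c\sqrt M\varepsilon$, which is negative for large $N$. To pass from $\varepsilon$ to $2\varepsilon$, the process $\Psi$ would need its martingale part to increase by $\varepsilon$. But $\max_{t\le T}|w(t)|/\sqrt N\to0$ almost surely, by the exponential inequality and Borel--Cantelli. As $\Psi(t_N)\to0$, we conclude that $\Psi<2\varepsilon$ on $[t_N,T]$ for large $N$.
\end{proof}

\begin{rmk}\label{rmk:sharp}
We return to the three points of Remark~\ref{rmk:reading}, assuming $\lambda_r>0$.
\begin{enumerate}
\item[(i)] If $p$ is even or $I=[r]^2$, then $r$ pairs are selected, and Lemma~\ref{lem:stable} applies to all of them. The probability in Theorem~\ref{thm:main} then converges, for $\varepsilon<1$, to the probability that $(1,1),\dots,(k,k)$ are selected. This limit does not depend on $\eta$, so $1-1/\eta$ can only be a lower bound.
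\item[(ii)] The constant in~\eqref{eq:sep} must depend on $r$. Let $p$ be even, fix $\lambda_1>\lambda_2=\dots=\lambda_r$, and let $r\to\infty$. With probability tending to one, the largest entry in the first row of $(\lambda_i\lambda_j\gamma_{ij}^{p-2})$ is off the diagonal and is also the largest in its column. It is then selected, and $(1,1)$ is not.
\item[(iii)] Let $p$ be odd and $r=2$. The event $\{\gamma_{11}<0,\ \gamma_{21}>0,\ \gamma_{12}>\gamma_{22}>0\}$ has probability $1/32$. On it the selected pairs are $(1,2)$ and $(2,1)$, however large $\lambda_1/\lambda_2$ is. By Theorem~\ref{thm:seq} and Lemma~\ref{lem:stable}, $m_{12}\to1$ and hence $m_{22}\to0$ uniformly on $[T_0,T]$, although $m_{22}(X_0)>0$.
\end{enumerate}
The obstruction in (iii) comes from a negative diagonal entry of smaller index. If $\lambda_k>\lambda_{k+1}$, Theorem~\ref{thm:main} remains true when the signs of all $m_{ij}(X_0)$ other than $m_{11},\dots,m_{kk}$ are prescribed arbitrarily. Indeed, one can then take $n=k$ in both cases of its proof, using in the second case the event $\{|\gamma_{11}|>\dots>|\gamma_{rr}|>\max_{i\ne j}|\gamma_{ij}|\}$.
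\end{rmk}

\end{document}
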